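# Arbitrary solution spaces for a three-step system of variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Zhang's three-step system of generalized variational inequalities on a bounded closed convex set, in the case where all the operators are translations. Put $p=(1-s)(1-t)(1-r)$, where $s,t,r>0$ are the step sizes. Zhang's argument gives convergence for $|p|<1$, and monotonicity gives solvability for $-8\le p\le 1$. We prove that beyond this range the solution space is arbitrary: every Polish space, with any continuous map to the remaining step sizes, is realized by a single system in $\ell_2$. This determines exactly which sets of step sizes can be the sets of solvability and of approximate solvability. It also yields a system in $\ell_2$ that has a solution for each $(s,t,r)$, although no iteration with Borel dependence on the step sizes converges to a solution for all of them, even weakly and with complete knowledge of the data.

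**MSC:** 47J20; 47H09; 47J25; 54H05

**Keywords:** system of variational inequalities; projection method; approximate solvability; analytic set; Borel selection

## 1 Introduction

Projection methods have accompanied the theory of variational inequalities since the work of Stampacchia [1]. Their convergence theorems restrict the step sizes. For a single inequality, the step size affects only the method. For a system, it also changes the solutions, so one has to ask what remains true when the restriction is removed.

Two-step systems were studied by Verma [2], Chang *et al.* [3] and Huang and Noor [4]. Zhang [5] introduced a three-step system and proved strong convergence under a product condition on the constants. Further convergence theorems for such systems appear in [6, 7].

In this paper, we find the limit of this theory for the simplest operators allowed in [5], and we describe the solution spaces that occur beyond that limit.

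Throughout, Hilbert spaces are real and separable, $C$ is a nonempty bounded closed convex subset of a Hilbert space $H$, and $P_C$ is the metric projection. Indices $i$ are read modulo 3. We write the step sizes as $\tau=(s_1,s_2,s_3)\in Q=(0,\infty)^3$. In projection form, the system of [5] is

$$g_i(x_i)=P_C\big(f_i(x_{i+1})-s_iT_i(x_{i+1},x_{i+2},x_i)\big),\qquad i=1,2,3. \tag{1.1}$$

The problem is stated in [5] for all step sizes at once, but the algorithm and its analysis use one fixed triple. We let the solution depend on $\tau$.

Take $g_i=I$, $f_i(x)=x+b_i$ and $T_i(x,y,z)=x-c_i$, where $b_i,c_i\in H$. With $a_i=1-s_i$, the system becomes

$$x_i=P_C(a_ix_{i+1}+b_i+s_ic_i),\qquad i=1,2,3. \tag{1.2}$$

We call (1.2) a *translation system*. It is *approximately solvable* at $\tau$ if the residual

$$R_\tau(x)=\sum_{i=1}^3\|x_i-P_C(a_ix_{i+1}+b_i+s_ic_i)\|$$

has infimum zero on $C^3$. Put

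$$p(\tau)=a_1a_2a_3,\qquad \Omega=\{\tau\in Q:-8\le p(\tau)\le1\},\qquad G=Q\setminus\Omega .$$

A translation is 1-Lipschitz and relaxed $(\gamma,1+\gamma)$-cocoercive for every $\gamma>0$. With these constants, the conditions on $\theta_1,\dots,\theta_9$ in [5, Theorem 3.1] reduce to $|p|\le1$. The proof there needs the strict inequality. Solvability extends to all of $\Omega$ by a rescaling argument (Lemma 2.3). The number $8=\sec^3(\pi/3)$ comes from the known secant criterion for cyclic systems; see Arcak and Sontag [8]. Our main result, Theorem 3.1, shows that over $G$ the solution space can be prescribed at will.

The closest earlier results that we know allow the nonlinear mapping to be chosen freely. Robbins [9] studied which closed sets are fixed point sets of continuous self-maps of a ball. Lin and Sternfeld [10] constructed Lipschitz self-maps without approximate fixed points on noncompact closed convex sets. In (1.2), the only nonlinearity is one metric projection, and the same set $C$ must serve for all step sizes. Baillon *et al.* [11] showed that cycles of three or more projections have no variational characterization, but such cycles always exist when the sets are bounded. Datta [12] proved a universality theorem of a similar spirit for Nash equilibria of finite games.

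Oracle lower bounds for fixed points and min-max problems [13, 14] rest on hiding the data from the algorithm. Corollaries 3.3 and 3.4 below are of a different kind. They concern one completely known system and allow infinitely many iterations.

## 2 Preliminaries

For a translation system, the method of [5] takes the following form.

**Algorithm 2.1** Given $x^0\in C^3$ and $\alpha_n\in[0,1]$, put

$$\begin{cases}
x_1^{n+1}=(1-\alpha_n)x_1^n+\alpha_nP_C(a_1x_2^n+b_1+s_1c_1),\\
x_3^{n+1}=P_C(a_3x_1^{n+1}+b_3+s_3c_3),\\
x_2^{n+1}=P_C(a_2x_3^{n+1}+b_2+s_2c_2).
\end{cases}$$

Its iterates are continuous functions of $\tau$. Our negative results apply to the following much larger classes of methods.

**Definition 2.2** Fix a translation system and a set $\Theta\subset Q$. A *Borel* (respectively, *continuous*) *scheme* on $\Theta$ is a sequence of Borel (respectively, continuous) maps $x^n:\Theta\to H^3$. The maps may depend in any way on $C,b_i,c_i$. The scheme *succeeds* at $\tau$ if $x^n(\tau)$ converges weakly to a solution of (1.2).

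**Lemma 2.3** *For $\tau\in\Omega$, the solution set of a translation system is nonempty, closed and convex. It is a single point if $-8<p(\tau)<1$.*

*Proof* If some $a_i=0$, the equations determine $x_i$, $x_{i-1}$ and $x_{i-2}$ in turn.

Otherwise, let $q\in[-2,1]$ be the real cube root of $p(\tau)$. Choose nonzero numbers $d_i$ with $a_id_{i+1}=qd_i$, which is possible because $q^3=a_1a_2a_3$. In the variables $\xi_i=x_i/d_i$, the system reads

$$\xi_i=P_{C/d_i}\big(q\xi_{i+1}+(b_i+s_ic_i)/d_i\big).$$

This is an affine variational inequality on $\prod_i(C/d_i)$ with linear part $I-qU$, where $(U\xi)_i=\xi_{i+1}$. Since $2\langle U\xi,\xi\rangle=\|\xi_1+\xi_2+\xi_3\|^2-\|\xi\|^2$, we have

$$\langle(I-qU)\xi,\xi\rangle\ge\min\{1-q,\,1+q/2\}\,\|\xi\|^2 .$$

A continuous monotone variational inequality on a nonempty bounded closed convex set has a nonempty closed convex solution set [15]. Strong monotonicity gives uniqueness. □

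A Polish space is a separable completely metrizable space, possibly empty. An analytic set is a continuous image of a Polish space. We write $\mathbb N=\{1,2,\dots\}$ and $\mathcal N=\mathbb N^{\mathbb N}$.

**Lemma 2.4** [16, Sections 13 and 18]

(a) *A Borel subset of a Polish space is analytic. If it is uncountable, it contains a Borel subset homeomorphic to $\mathcal N$.*

(b) *A real Borel function on a Polish space is continuous for some finer Polish topology.*

(c) *There is a closed subset of $\mathcal N\times\mathcal N$ that projects onto the first factor and contains the graph of no Borel map $\mathcal N\to\mathcal N$.*

(d) *Let $X$ be a Borel subset of a Polish space and let $Y$ be Polish. A Borel subset of $X\times Y$ whose sections over $X$ are all nonempty and compact contains the graph of a Borel map $X\to Y$.*

The construction is easier with three different sets. An *auxiliary system* is a system

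$$x_i=P_{C_i}(a_ix_{i+1}+s_ic_i),\qquad i=1,2,3, \tag{2.1}$$

where the $C_i$ are nonempty, bounded, closed and convex. Its residual and its approximate solvability are defined as before, on $C_1\times C_2\times C_3$. For $x\in C_1$, put

$$\Psi_\tau x=a_1P_{C_2}\big(a_2P_{C_3}(a_3x+s_3c_3)+s_2c_2\big)+s_1c_1,$$

$$\Gamma_\tau(x)=\sup_{y\in C_1}\langle\Psi_\tau x-x,\,y-x\rangle .$$

The function $\Gamma_\tau$ is Lipschitz on $C_1$. With $x^+=P_{C_1}\Psi_\tau x$, the projection inequality gives

$$\|x-x^+\|^2\le\Gamma_\tau(x)\le\big(\|\Psi_\tau x-x^+\|+\operatorname{diam}C_1\big)\|x-x^+\|. \tag{2.2}$$

Hence the first components of the solutions are exactly the zeros of $\Gamma_\tau$. The other two components are continuous functions of $(\tau,x_1)$. Likewise, (2.1) is approximately solvable at $\tau$ if and only if $\inf_{C_1}\Gamma_\tau=0$.

The *direct sum* of auxiliary systems is formed by taking products of their sets and direct sums of their vectors $c_i$. Its equations decouple. We shall also use the identity $P_{WD}=WP_DW^*$, valid for a linear isometry $W$ and a nonempty closed convex set $D$.

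**Lemma 2.5** *Consider an auxiliary system in $H_0$, and let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. There is a translation system in $H_0\oplus\mathbb R^3$ with the following properties at every $\tau\in Q$. Its solutions are exactly the triples $((x_i,e_i))_i$ with $x$ solving* (2.1)*, and it is approximately solvable if and only if* (2.1) *is.*

*If these properties are required only for $\tau\in[\delta,\infty)^3$, where $\delta>0$, one may take $b_1=b_2=b_3=0$.*

*Proof* For the first assertion, set $\beta=\delta=1$. For the second, set $\beta=0$ and assume, as we may, that $\delta\le1$. In both cases $\gamma_i=\beta+s_i\ge\delta$, so each of $1$, $s_i$ and $|a_i|$ is at most $\gamma_i/\delta$.

Let $M$ bound the norms of the $c_i$ and of the points of the $C_i$. Put $\Lambda=(6M^2+2)/\delta$ and

$$C=\overline{\operatorname{conv}}\bigcup_i(C_i\times\{e_i\}),\qquad b_i=(0,\beta\Lambda e_i),\qquad \tilde c_i=(c_i,\Lambda e_i).$$

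We claim that for every $(x,\omega)\in C$,

$$P_C\big(a_i(x,\omega)+b_i+s_i\tilde c_i\big)=\big(P_{C_i}(a_ix+s_ic_i),\,e_i\big). \tag{2.3}$$

Write $w=a_ix+s_ic_i$ and $\bar w=P_{C_i}w$, so that $\|w-\bar w\|\le3M\gamma_i/\delta$. It suffices to test the projection inequality at the points $(y,e_j)$ with $y\in C_j$. For $j=i$, it holds by the definition of $\bar w$. For $j\ne i$, since $\omega$ lies in the standard simplex,

$$\langle w-\bar w,y-\bar w\rangle+\langle a_i\omega+\gamma_i\Lambda e_i-e_i,\,e_j-e_i\rangle\le\frac{6M^2\gamma_i}{\delta}+|a_i|+1-\gamma_i\Lambda\le0 .$$

This proves (2.3), and with it the assertion about solutions.

By (2.3), the two residuals agree on $\prod_i(C_i\times\{e_i\})$, and every triple in $C^3$ is within its own residual of this product. Since the residual is Lipschitz, the assertion about approximate solvability follows. □

The next lemma turns a fixed point problem into a linear variational inequality by a lift to a paraboloid. The idea is that of the imitation games of McLennan and Tourky [17].

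**Lemma 2.6** *There are a Hilbert space $E$, a nonempty bounded closed convex set $K\subset E$, a bounded linear operator $N$ on $E$ and a number $\kappa_0>0$ such that*

$$\sup_{y\in K}\langle Nx,y-x\rangle\ge\kappa_0\qquad\text{for all }x\in K .$$

*Proof* Let $B$ be the closed unit ball of $\ell_2$. By [10], there are $L,d>0$ and an $L$-Lipschitz map $\varphi:B\to B$ with $\|\varphi(u)-u\|\ge d$ on $B$. In $E=\ell_2\oplus\mathbb R\oplus\ell_2\oplus\mathbb R$, put

$$k(u)=(u,\|u\|^2,\varphi(u),1),\qquad K=\overline{\operatorname{conv}}\,k(B),\qquad N(u,q,v,\theta)=(2v,-\theta,0,0).$$

Let $x=\sum_j\lambda_jk(u_j)$ be a finite convex combination, and let $v=\sum_j\lambda_j\varphi(u_j)\in B$. Then

$$\langle Nx,k(v)-x\rangle=\sum_j\lambda_j\|u_j-v\|^2\ge\frac1{L^2}\Big\|\sum_j\lambda_j\big(\varphi(u_j)-\varphi(v)\big)\Big\|^2=\frac{\|v-\varphi(v)\|^2}{L^2}\ge\frac{d^2}{L^2}.$$

The supremum in the lemma is continuous in $x$, so the bound extends to all of $K$. □

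**Lemma 2.7** *There is an auxiliary system with sets $K_1,K_2,K_3$, with $0\in K_2\cap K_3$ and with all $c_i=0$, that has the following property. Write $\Phi_\tau$ for its map $\Psi_\tau$. For every $\tau\in G$ there is $\kappa(\tau)>0$ such that*

$$\sup_{y\in hK_1}\langle\Phi_\tau w-w,\,y-w\rangle\ge\kappa(\tau)h^2\qquad(0\le h\le1,\ w\in hK_1). \tag{2.4}$$

*Proof* Fix $\tau_0\in G$, and let $\mu$ be the real cube root of $1/p(\tau_0)$. By the definition of $G$, we have $-\frac12<\mu<1$. With $E,K,N$ from Lemma 2.6 and $A=I+\eta N$, consider the self-adjoint operator

$$\begin{pmatrix}I&\mu I&\mu A^*\\ \mu I&I&\mu I\\ \mu A&\mu I&I\end{pmatrix}$$

on $E^3$. For $\eta=0$ its spectrum is $\{1+2\mu,1-\mu\}\subset(0,\infty)$. Fix $\eta>0$ small enough that the operator remains positive. The columns of its square root are linear isometries $W_i:E\to E^3$ with

$$W_1^*W_2=W_2^*W_3=\mu I,\qquad W_3^*W_1=\mu A .$$

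Let $B_E$ be the closed unit ball of $E$, and take the three sets $\varepsilon W_1K$, $W_2B_E$ and $W_3B_E$. Choose $\varepsilon>0$ so small that $\xi$, $a_3\mu A\xi$ and $a_2a_3\mu^2A\xi$ lie in $B_E$ whenever $\xi\in\varepsilon K$ and $|\tau-\tau_0|\le1$. For such $\tau$, and for $w=h\varepsilon W_1x$ with $x\in K$ and $0\le h\le 1$, both projections onto $B_E$ act as the identity. Therefore

$$W_1^*(\Phi_\tau w-w)=h\varepsilon\Big[\eta Nx+\Big(\frac{p(\tau)}{p(\tau_0)}-1\Big)Ax\Big].$$

Since $K$ is bounded, Lemma 2.6 gives (2.4) with $\kappa=\varepsilon^2\eta\kappa_0/2$ for all $\tau$ in an open neighbourhood of $\tau_0$.

Cover $G$ by a sequence of these neighbourhoods. Multiply the three sets of the $k$th system by $2^{-k}$. Because $c_i=0$, this only multiplies its constant $\kappa$ by $4^{-k}$. Now take the direct sum of all the systems, whose sets are bounded. If $\tau$ lies in the $k$th neighbourhood, (2.4) follows by letting $y$ differ from $w$ in the $k$th component only. □

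The following lemma is the main tool. Over $G$, it imposes an arbitrary closed convex side condition on $x_1$ without creating any new solution.

**Lemma 2.8** *Consider an auxiliary system and a nonempty closed convex set $D\subset C_1$. There is a second auxiliary system, in a larger Hilbert space, such that for every $\tau\in G$:*

(a) *its solutions are exactly the triples $((x_i,0))_i$, where $x$ solves the first system and $x_1\in D$;*

(b) *it is approximately solvable if and only if $\inf_D\Gamma_\tau=0$.*

*Proof* With the sets of Lemma 2.7, put $c_i'=(c_i,0)$ and

$$C_1'=\overline{\operatorname{conv}}\big((D\times\{0\})\cup(C_1\times K_1)\big),\qquad C_2'=C_2\times K_2,\qquad C_3'=C_3\times K_3 .$$

Then $\Psi'_\tau(x,w)=(\Psi_\tau x,\Phi_\tau w)$. We have $\Phi_\tau0=0$, and the projection of $C_1'$ onto the first factor is $C_1$. Hence

$$\Gamma'_\tau(x,0)=\Gamma_\tau(x)\qquad(x\in D). \tag{2.5}$$

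Every $(x,w)\in C_1'$ is a limit of points $((1-h_n)d_n+h_nu_n,\ h_nk_n)$ with $h_n\in[0,1]$, $d_n\in D$, $u_n\in C_1$ and $k_n\in K_1$. Passing to a subsequence, we may assume that $h_n\to h$. It follows that

$$w\in hK_1,\qquad \{x\}\times hK_1\subset C_1',\qquad \operatorname{dist}(x,D)\le h\operatorname{diam}C_1 .$$

For the second relation, replace $k_n$ by any fixed element of $K_1$. By (2.4),

$$\Gamma'_\tau(x,w)\ge\kappa(\tau)h^2. \tag{2.6}$$

Thus a zero of $\Gamma'_\tau$ has $h=0$ and lies in $D\times\{0\}$. Together with (2.5) and $0\in K_2\cap K_3$, this proves (a).

If $\Gamma'_\tau$ tends to zero along a sequence, then (2.6) shows that the distance from the sequence to $D\times\{0\}$ tends to zero. Since $\Gamma'_\tau$ is Lipschitz, (2.5) gives $\inf_D\Gamma_\tau=0$. The converse follows directly from (2.5). □

## 3 Main results

**Theorem 3.1** *Let $Z$ be a Polish space, let $\pi:Z\to G$ and $\chi:Z\to[0,1]$ be continuous, and let $F$ be a relatively closed subset of $G$ containing $\pi(Z)$. Then there is a translation system in $\ell_2$ with the following properties.*

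(i) *There is a homeomorphism of the form $z\mapsto(\pi(z),x(z))$ from $Z$ onto*

$$\{(\tau,x)\in G\times C^3: x\text{ solves (1.2) at }\tau\},$$

*where $C$ carries the norm topology.*

(ii) *The system is approximately solvable at $\tau\in G$ if and only if $\tau\in F$.*

(iii) *There are $u,v\in\ell_2$ such that $\langle x_1(z),u\rangle>0$ and $\langle x_1(z),v\rangle=\chi(z)\langle x_1(z),u\rangle$ for all $z\in Z$.*

*For each $\delta>0$, there is also a system with $b_1=b_2=b_3=0$, that is, with $f_i=g_i=I$, for which* (i)–(iii) *hold after restriction to the step sizes in $[\delta,\infty)^3$.*

*Proof* We build an auxiliary system that has a whole sphere of solutions at every $\tau\in G$, each of which records $\tau$. We then discard the unwanted solutions by Lemma 2.8.

*Step 1. A system that records the step sizes.* Let $e_1,e_2,e_3,e_1',e_2',e_3'$ be an orthonormal basis of $\mathbb R^6$, and let $B_6$ be its closed unit ball. Define linear isometries from $\mathbb R^6$ into $\mathbb R^6\oplus\mathbb R^6$ by

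$$W_1\xi=(\xi,0),\qquad W_2\xi=(\xi,\xi)/\sqrt2,\qquad W_3\xi=(0,\xi).$$

The vectors

$$m_1=0,\qquad m_2=(e_1',0),\qquad m_3=(e_1'+\sqrt2e_2'+e_3',\,-e_3')$$

satisfy $W_i^*(m_{i+1}-m_i)=e_i'$. Take $C_i=m_i+W_iB_6$ and $c_i=m_{i+1}+W_ie_i$. In the coordinates $x_i=m_i+W_i\xi_i$, system (2.1) becomes

$$\xi_3=P_{B_6}(e_3'+s_3e_3),\qquad \xi_i=P_{B_6}\Big(\frac{a_i}{\sqrt2}\,\xi_{i+1}+e_i'+s_ie_i\Big)\quad(i=2,1).$$

These equations determine $\xi_1=\sigma(\tau)$ as a continuous function of $\tau$. By orthogonality, each projected vector has norm greater than one. Hence

$$\|\sigma(\tau)\|=1,\qquad \sigma(\tau)=\sum_{i=1}^3\nu_i(\tau)(e_i'+s_ie_i)$$

for certain scalars $\nu_i(\tau)$. These scalars are nonzero on $G$, since $a_1a_2\neq0$ there. Thus $s_i=\langle\sigma(\tau),e_i\rangle/\langle\sigma(\tau),e_i'\rangle$, and for $\tau_n,\tau\in G$,

$$\langle\sigma(\tau_n),\sigma(\tau)\rangle\to1\quad\Longrightarrow\quad\tau_n\to\tau. \tag{3.1}$$

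*Step 2. A sphere of solutions.* Let $B$ be the closed unit ball of $\ell_2$. We use two further systems, both with $c_i=0$. In the first, all three sets equal $B$. In the second, the sets are $V_iB$, where

$$V_i\xi=\big(\cos(2\pi i/3)\,\xi,\ \sin(2\pi i/3)\,\xi\big).$$

After identifying $C_1$ with $B$, the map $P_{C_1}\Psi_\tau$ is

$$\xi\mapsto P_B\big(\mu a_1P_B(\mu a_2P_B(\mu a_3\xi))\big),$$

with $\mu=1$ for the first system and $\mu=-\frac12$ for the second. It fixes $0$ and sends $\xi\ne0$ to

$$\operatorname{sgn}(\mu^3p)\,\min\{|\mu^3p|\,\|\xi\|,\ \rho\}\,\frac{\xi}{\|\xi\|},\qquad \rho=\min\{1,|\mu a_1|,\mu^2|a_1a_2|\}.$$

For $\tau\in G$, one of the two systems has $\mu^3p>1$, and its fixed points are $0$ and the vectors of norm $\rho$. The other has $\mu^3p<0$, and its only fixed point is $0$.

Let $\rho(\tau)\in(0,1]$ be the value of $\rho$ for the system with $\mu^3p>1$. Let $J_\tau:\ell_2\to\ell_2\oplus\ell_2$ be the inclusion as the corresponding summand. On $G$, the function $\rho$ is continuous and $J_\tau$ is locally constant.

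From now on, $C_1$ and $\Gamma_\tau$ refer to the direct sum of these two systems and the system of Step 1. We identify $C_1$ with $B_6\times(B\times B)$ by a linear isometry. For $\tau\in G$, the zeros of $\Gamma_\tau$ are exactly

$$(\sigma(\tau),0)\qquad\text{and}\qquad(\sigma(\tau),\ \rho(\tau)J_\tau\zeta),\quad\|\zeta\|=1. \tag{3.2}$$

The first component of $P_{C_1}\Psi_\tau$ is constantly $\sigma(\tau)$, so (2.2) also gives

$$\Gamma_\tau(\sigma',\xi)\ge\|\sigma'-\sigma(\tau)\|^2\qquad\big((\sigma',\xi)\in C_1\big). \tag{3.3}$$

*Step 3. A closed embedding in the sphere.* Let $Y$ be the topological disjoint union of $Z$ and $F\times\mathbb N$. It is Polish, and we fix a complete compatible metric on it. Extend $\pi$ and $\chi$ by $\pi(\tau,n)=\tau$ and $\chi(\tau,n)=0$. Define a continuous function $\lambda:Y\to[\frac12,1]$ by $\lambda=1$ on $Z$ and $\lambda(\tau,n)=n/(n+1)$.

For each $n\ge2$, choose a countable continuous partition of unity $(\varphi_{n,j})_j$ on $Y$ whose supports have diameter at most $1/n$. Define $\iota:Y\to\ell_2$ by

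$$\iota(y)=\Big(\frac{1}{\sqrt{2+2\chi(y)^2}},\ \frac{\chi(y)}{\sqrt{2+2\chi(y)^2}},\ \big(2^{-n/2}\varphi_{n,j}(y)^{1/2}\big)_{n\ge2,\,j}\Big).$$

Then $\|\iota(y)\|=1$, and the first coordinate of $\iota(y)$ is at least $\frac12$. The map $\iota$ is continuous, because its coordinates are continuous and its norm is constant.

If $y$ and $y'$ are more than $1/n$ apart, where $n\ge 2$, then $\|\iota(y)-\iota(y')\|^2\ge2^{1-n}$. Thus $\iota$ is injective, and $(y_k)$ is Cauchy whenever $(\iota(y_k))$ is. So $\iota$ is a homeomorphism onto a closed subset of $\ell_2$.

*Step 4. The side condition.* Put

$$\xi(y)=\lambda(y)\rho(\pi(y))J_{\pi(y)}\iota(y),\qquad \alpha(y)=(\sigma(\pi(y)),\xi(y)),$$

$$D=\overline{\operatorname{conv}}\big(\{0\}\cup\alpha(Y)\big)\subset C_1 .$$

We claim that for $\tau\in G$,

$$\{x\in D:\Gamma_\tau(x)=0\}=\{\alpha(z):z\in Z,\ \pi(z)=\tau\}. \tag{3.4}$$

The inclusion $\supset$ follows from (3.2).

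For the reverse inclusion, let $(\sigma(\tau),\xi)\in D$ be a zero of $\Gamma_\tau$, and fix $w\in\ell_2\oplus\ell_2$. A continuous linear functional has the same supremum on $D$ as on $\{0\}\cup\alpha(Y)$. Hence there are points $(\sigma_n,\xi_n)\in\{0\}\cup\alpha(Y)$ with

$$n\langle\sigma_n,\sigma(\tau)\rangle+\langle\xi_n,w\rangle>n+\langle\xi,w\rangle-\frac1n .$$

Here $\langle\sigma_n,\sigma(\tau)\rangle\le1$ and $\|\xi_n\|\le1$. It follows that $\langle\sigma_n,\sigma(\tau)\rangle\to1$ and that $\langle\xi_n,w\rangle>\langle\xi,w\rangle-1/n$. In particular, $(\sigma_n,\xi_n)=\alpha(y_n)$ for some $y_n\in Y$ when $n$ is large. By (3.1),

$$\pi(y_n)\to\tau,\qquad \liminf_n\langle\xi(y_n),w\rangle\ge\langle\xi,w\rangle. \tag{3.5}$$

Moreover, $J_{\pi(y_n)}=J_\tau$ for large $n$.

First apply (3.5) with $w=-J_\tau(1,0,0,\dots)$. This gives $\langle\xi,w\rangle\le-\rho(\tau)/4$, so $\xi\ne0$. By (3.2), $\xi=\rho(\tau)J_\tau\zeta$ for a unit vector $\zeta$.

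Next apply (3.5) with $w=J_\tau\zeta$. We obtain a sequence with $\pi(y_n)\to\tau$ and

$$\liminf_n\lambda(y_n)\langle\iota(y_n),\zeta\rangle\ge1 .$$

Therefore $\lambda(y_n)\to1$ and $\iota(y_n)\to\zeta$. By Step 3, $y_n$ converges to some $y\in Y$, and then $\iota(y)=\zeta$, $\pi(y)=\tau$ and $\lambda(y)=1$. The last equality means that $y\in Z$. This proves (3.4).

The map $z\mapsto(\pi(z),\alpha(z))$ is continuous on $Z$. It is a homeomorphism onto its image, because

$$\iota(z)=\rho(\pi(z))^{-1}J_{\pi(z)}^*\xi(z).$$

*Step 5. Approximate solutions.* We claim that for $\tau\in G$,

$$\inf_D\Gamma_\tau=0\quad\Longleftrightarrow\quad\tau\in F. \tag{3.6}$$

If $\tau\in F$, then by (3.2) the point $\alpha(\tau,n)\in D$ is within $1/(n+1)$ of a zero of the Lipschitz function $\Gamma_\tau$. So the infimum is zero.

Conversely, suppose that the infimum is zero. By (3.3), the functional $(\sigma',\xi)\mapsto\langle\sigma',\sigma(\tau)\rangle$ has supremum 1 on $D$, and hence on $\alpha(Y)$. By (3.1), $\tau$ is a limit of points of $\pi(Y)\subset F$. Since $F$ is closed in $G$, we get $\tau\in F$.

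*Step 6. Conclusion.* Apply Lemma 2.8 with the set $D$, and then Lemma 2.5. The resulting Hilbert space is separable and infinite-dimensional, so we identify it with $\ell_2$. Step 4 gives (i), and (3.6) gives (ii).

For (iii), let $\langle\cdot,u\rangle$ be the sum of the first coordinates in the two copies of $\ell_2$ from Step 2. Let $\langle\cdot,v\rangle$ be the sum of the second coordinates. At $x_1(z)$, these functionals equal $\rho(\pi(z))$ times the first and the second coordinate of $\iota(z)$, respectively.

The assertion about $b_i=0$ follows by using the second part of Lemma 2.5. □

The first consequence describes all possible sets of admissible step sizes.

**Corollary 3.2** *For $S,S'\subset Q$, the following are equivalent.*

(a) *Some translation system in $\ell_2$ is solvable exactly on $S$ and approximately solvable exactly on $S'$.*

(b) *$\Omega\subset S\subset S'$, the set $S$ is analytic, and $S'$ is closed in $Q$.*

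*Proof* Assume (a). Lemma 2.3 gives $\Omega\subset S$, and clearly $S\subset S'$. The set $S$ is the projection of a closed subset of $Q\times C^3$, so it is analytic. Since $C$ is bounded, $R_\tau(x)$ is Lipschitz in $\tau$, uniformly in $x\in C^3$. Hence $\inf_xR_\tau(x)$ is continuous in $\tau$, and $S'$ is closed.

Assume (b). Write the analytic set $S\cap G$ as $\pi(Z)$, with $Z$ Polish and $\pi$ continuous. Apply Theorem 3.1 with $F=S'\cap G$ and $\chi=0$, and use Lemma 2.3 on $\Omega$. □

For example, a single system can be solvable at $\tau\in G$ exactly when $s_1$ is irrational. Its set of solvability can also fail to be Borel.

The convergence theorems of [5] assume that a solution exists. The next result shows that, outside $\Omega$, existence for each triple of step sizes is not enough for any Borel scheme.

**Corollary 3.3** *Let $\Theta\subset Q$ be a Borel set.*

(a) *If $\Theta\setminus\Omega$ is uncountable, there is a translation system in $\ell_2$, solvable at every $\tau\in Q$, for which no Borel scheme succeeds at all points of $\Theta$.*

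(b) *If $\Theta\setminus\Omega$ is countable, every translation system that is solvable throughout $\Theta$ has a Borel scheme that succeeds at all points of $\Theta$.*

*Proof* (a) By Lemma 2.4(a), there is a homeomorphism $j$ of $\mathcal N$ onto a Borel subset of $\Theta\cap G$. By the same lemma, there is a continuous map $\pi_0$ from a Polish space $Z_0$ onto $G\setminus j(\mathcal N)$.

Let $Z_1\subset\mathcal N\times\mathcal N$ be the closed set of Lemma 2.4(c), and let $Z$ be the disjoint union of $Z_0$ and $Z_1$. Define $\pi=\pi_0$ on $Z_0$ and $\pi(\omega,\omega')=j(\omega)$ on $Z_1$. Then $\pi(Z)=G$. The system given by Theorem 3.1, with $F=G$ and $\chi=0$, is therefore solvable on $G$. It is solvable on $\Omega$ by Lemma 2.3.

Suppose that a Borel scheme succeeds throughout $\Theta$. Every coordinate of its weak limit $x^\infty$ is Borel, so $x^\infty$ is a Borel map. Compose $\omega\mapsto(j(\omega),x^\infty(j(\omega)))$ with the inverse of the homeomorphism in Theorem 3.1(i). The result is a Borel map $\mathcal N\to Z_1$ of the form $\omega\mapsto(\omega,\omega'(\omega))$. This contradicts the choice of $Z_1$.

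(b) In the weak topology, $C^3$ is compact and metrizable, and it has the same Borel sets as in the norm topology. By Lemma 2.3, the solution sets over $\Theta\cap\Omega$ are nonempty and weakly compact. Lemma 2.4(d) gives a Borel selection of solutions there. Extend it by choosing one solution at each of the countably many remaining points. The constant sequence equal to this selection is the required scheme. □

Uniqueness does not restore the convergence of continuous schemes.

**Corollary 3.4** *For every Borel function $\chi:G\to[0,1]$, there are a translation system in $\ell_2$ and vectors $u,v$ such that the system has exactly one solution $x(\tau)$ at each $\tau\in G$, with $\langle x_1(\tau),u\rangle>0$ and*

$$\frac{\langle x_1(\tau),v\rangle}{\langle x_1(\tau),u\rangle}=\chi(\tau).$$

*In particular, there is a system, uniquely solvable throughout $G$, for which every continuous scheme on $G$ fails on a dense subset of $G$.*

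*Proof* By Lemma 2.4(b), $G$ has a finer Polish topology in which $\chi$ is continuous. Let $Z$ be $G$ with this topology, let $\pi$ be the identity map, and apply Theorem 3.1 with $F=G$.

For the last assertion, let $\chi$ be the indicator function of $G\cap\mathbb Q^3$. Suppose that a continuous scheme succeeds throughout a nonempty open subset of $G$. On that set, the numerator and the positive denominator above are of the first Baire class, and hence so is $\chi$. By Baire's theorem, $\chi$ then has a point of continuity, which is false. □

**Remark 3.5** Corollary 3.2 has no analogue for two steps. The system

$$x_1=P_C(a_1x_2+d_1),\qquad x_2=P_C(a_2x_1+d_2)$$

is approximately solvable for all real $a_1,a_2$ and all $d_1,d_2\in H$. If $a_1a_2=0$, it is triangular. If $a_1a_2<0$, dividing the $i$th variational inequality by $|a_i|$ gives a strongly monotone problem. If $a_1a_2>0$, the two equations express separate minimization in $x_1$ and in $x_2$ of

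$$\sum_{i=1}^2\frac{\|x_i\|^2-2\langle d_i,x_i\rangle}{2|a_i|}-\operatorname{sgn}(a_1)\langle x_1,x_2\rangle .$$

This function is bounded below on $C^2$. In alternating minimization, a step of length $\ell$ in $x_i$ lowers it by at least $\ell^2/(2|a_i|)$. The steps, and hence the residuals, therefore tend to zero.

**Remark 3.6** The negative results have two limits. First, they need a noncompact set. For compact $C$, Schauder's theorem gives a solution at every $\tau$, and Lemma 2.4(d) gives a Borel selection. Second, Corollary 3.3(a) cannot be strengthened to failure on a set of positive Lebesgue measure. The Jankov–von Neumann theorem [16, Section 18] gives a Lebesgue measurable selection of solutions, and this selection agrees almost everywhere with a Borel map.
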